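\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Km}{\mathbf{K}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\zerov}{\mathbf{0}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Psim}{\boldsymbol{\Psi}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Pim}{\boldsymbol{\Pi}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
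\newcommand{\PD}{\mathsf{P_D}}
\newcommand{\Jadd}{J_{\mathrm{add}}}
\newcommand{\Jsa}{J_{\mathrm{sa}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Stealth Attacks on the Smart Grid\\ with Limited Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stealth data injection attacks rely on random numbers that are common to the compromised meters. The limits imposed by a finite supply of this shared randomness are established for linearized Gaussian state estimation with independent snapshots. The meters hold independent secret keys, each with its own set of holders and its own entropy rate. The cost of an attack is the mutual information left to the operator plus $\lambda$ times the Kullback-Leibler (KL) divergence from normal operation. For every key network and every $\lambda\geq1$, the optimal cost per snapshot over all block lengths and attack distributions is shown to be the value of a convex program. This is done both for additive state-independent attacks and for attackers that know the state. As the noise vanishes, one minimum-cut formula gives both values up to a bounded term. A lower bound on the probability of detection $\PD$ of the likelihood ratio test with threshold $\tau\geq1$ is also derived. On every DC grid in which all injections and both ends of all lines are metered, an attack with total shared key rate $R$ removes at most $R+\PD I_0+\varepsilon$ of the $I_0$ nats per snapshot that the operator normally acquires. The remainder $\varepsilon$ does not depend on the noise level or the state statistics, and it vanishes as the block length grows. For $\tau>1$ and a key held by all meters, the bound is asymptotically attained by meters that overwrite their readings.
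\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tate} estimation turns the readings of geographically dispersed meters into the description of the grid on which the operator acts. Data injection attacks (DIAs) corrupt this description by altering several readings in a way that is consistent with the physics of the network \cite{liu09}. The number of meters that such an attack must reach is well studied, and in important cases it is the solution of a minimum cut problem \cite{hendrickx14,yamaguchi15}. When the operator has a statistical model of the state, the altered readings must also be plausible under that model \cite{kosut11}.

Information-theoretic stealth attacks are introduced in \cite{sun17} and generalized by Sun, Esnaola, Perlaza, and Poor in \cite{sun20}. The attacker adds a Gaussian vector to the measurements so as to minimize the mutual information between the state and the compromised measurements plus a multiple $\lambda\geq1$ of a KL divergence. The attack in \cite{sun20} keeps the mutual information bounded as the sensor noise vanishes. A concentration inequality shows that its probability of detection can at the same time be made as small as desired.

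This construction consumes a resource that its cost function does not count. The attack vector lies in the column space of the Jacobian matrix, so meters in different substations must act on the same continuous random draw at every snapshot. Later work examines the two extremes of coordination. Greedy sparse Gaussian attacks with independent entries and with correlated entries are compared in \cite{ye22}, where the benefit of coordination is observed numerically. Games between uncoordinated Gaussian attackers are studied in \cite{ye25}. To our knowledge, no existing result says how much shared randomness a stealth attack needs, or which meters must share it.

In this paper, both questions are answered for the linearized Gaussian model. The lower bounds cover non-Gaussian attacks, attacks with memory, and attackers that know the state.
\begin{itemize}
\item For $\lambda\geq1$ and any network of rate-limited keys, the optimal cost over all block lengths is the value of a convex program (Theorem~\ref{th:exact}). When no meter is critical, this gives the least key rate with which additive attacks reach the unconstrained optimum of the problem posed in \cite{sun20} (Corollary~\ref{cor:rate}).
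\item As the noise vanishes, the optimal cost obeys a minimum-cut formula, and knowledge of the state is worth only a bounded number of nats (Theorem~\ref{th:snr}).
\item For the meter configuration simulated in \cite{sun20}, on any topology, each nat of shared key destroys at most one nat of information, up to terms that account for detection and block length (Theorem~\ref{th:pd} and Corollary~\ref{cor:pd}). For long blocks, attacks that overwrite readings meet this bound (Theorem~\ref{th:tight}).
\end{itemize}

Several tools are borrowed. The converse in Theorem~\ref{th:exact} uses the Hoeffding decomposition \cite{hoeffding48}. Without rate limits, it reduces to the covariance decomposition for networks of independent sources in \cite{kela20}. The matching attack adapts superposition coding \cite{slepian73} and resolvability \cite{steinberg98} for multiple access channels. Distributed sampling with randomness shared by subsets of terminals is studied in \cite{kurri21}. Section~\ref{sec:pd} rests on Wyner's common information \cite{wyner75}, whose Gaussian value is found in \cite{lccv17}. An exponential strong converse for Wyner's problem on finite alphabets is proved in \cite{yu18}, and Brascamp-Lieb inequalities are used for strong converses in \cite{lccv16}.

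Section~\ref{sec:model} describes the model. The optimal attacks are obtained in Section~\ref{sec:attack}, and the probability of detection is treated in Section~\ref{sec:pd}. Section~\ref{sec:num} evaluates the results on the IEEE 14-Bus system, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

\subsection{Bayesian Framework with Shared Keys}

The readings of $m$ meters over a block of $k$ snapshots are
\begin{equation}
Y_t=\Hm X_t+Z_t,\qquad t=1,\dots,k,
\end{equation}
where $\Hm\in\RR^{m\times n}$ is the Jacobian matrix. The states $X_t\sim\Nc(\zerov,\Sig_{X\!X})$ and the noise vectors $Z_t\sim\Nc(\zerov,\sigma^2\Id)$, with $\sigma>0$, are all independent. We write
\begin{equation}
\Gm=\Hm\Sig_{X\!X}\Hm^{\Tt},\qquad \Sig=\Gm+\sigma^2\Id,
\end{equation}
and assume that $\Gm$ has rank $p\geq1$. Blocks are denoted by $X^k$, $Y^k$, and so on. Thus $Y^k$ is an $m\times k$ array whose $i$-th row belongs to meter $i$. Logarithms are natural. In normal operation each snapshot gives the operator
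\begin{equation}
I_0=I(X_t;Y_t)=\tfrac12\log\left|\Id+\sigma^{-2}\Gm\right|
\end{equation}
nats of information.

A \emph{key network} is a finite set $\Kc$ of keys. Key $j$ has a nonempty set of holders $S_j\subseteq\{1,\dots,m\}$ and a rate $R_j\in[0,\infty]$. The key values $W_j$ are independent of each other and of $(X^k,Z^k)$. If $R_j<\infty$, then $W_j$ is discrete with entropy $H(W_j)\leq kR_j$. If $R_j=\infty$, then $W_j$ is any real random variable. Local randomness is free, so $\Kc$ always contains, for each meter, a \emph{private} key of infinite rate held by that meter alone. A key with at least two holders is \emph{shared}, and $R$ denotes the sum of the rates of the shared keys. For $\Tc\subseteq\Kc$, we write $R(\Tc)=\sum_{j\in\Tc}R_j$ and $W_\Tc=(W_j)_{j\in\Tc}$.

The operator receives an array $Y_A^k$ in place of $Y^k$. Two classes of attack are considered.
\begin{itemize}
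\item In an \emph{additive} attack, $Y_A^k=Y^k+A^k$, where row $i$ of $A^k$ is a function of the keys held by meter $i$.
\item In a \emph{state-aware} attack, row $i$ of $Y_A^k$ is any measurable function of the keys held by meter $i$, its own readings, and the entire state block $X^k$.
\end{itemize}
The second class contains the first, and it is deliberately generous to the attacker. The attacker chooses the maps and the key distributions. The operator knows these choices but not the key values. The setting of \cite{sun20} is that of additive Gaussian attacks with $k=1$ and one infinite-rate key held by all meters.

Some results concern the configuration simulated in \cite{sun20}. A \emph{fully metered grid} is a DC model on a connected graph with $n+1$ buses and positive line susceptances. Its state is the vector of voltage angles relative to a reference bus. Each bus has one meter for its injection and one meter for the flow leaving it on each incident line.

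\subsection{Information-Theoretic Setting}

Let $P$ and $Q$ be the distributions of $Y^k$ and $Y_A^k$, and set
\begin{equation}
I_A=\tfrac1k I(X^k;Y_A^k),\qquad D_A=\tfrac1k D(Q\|P).
\end{equation}
The cost of an attack is $I_A+\lambda D_A$, which for $k=1$ is the cost in \cite{sun20}. For a given key network, $\Jadd(\lambda)$ and $\Jsa(\lambda)$ denote the infimum of the cost over all $k$ and over all additive and state-aware attacks, respectively. Leaving the readings unchanged costs $I_0$, so $\Jsa\leq\Jadd\leq I_0$.

Let $L$ be the density with respect to $P$ of the absolutely continuous part of $Q$, with $L=\infty$ on a $P$-null set that carries the singular part. The likelihood ratio test (LRT) with threshold $\tau$ detects the attack with probability
\begin{equation}
\PD=Q(L\geq\tau).
\end{equation}

For an $m\times k$ random array $F^k$, define the normalized differential entropy $\bar h(F^k)=\frac1k h(F^k)-\frac m2\log(2\pi e)$, and likewise for conditional entropies. A distribution without a density has entropy $-\infty$. If $D_A<\infty$, the Donsker-Varadhan inequality shows that $\Psim=\frac1k\sum_t\EE[Y_{A,t}Y_{A,t}^{\Tt}]$ is finite. In that case $D_A=\frac12\ell(\Psim)-\bar h(Y_A^k)$, where
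\begin{equation}
\ell(\Psim)=\log|\Sig|+\tr(\Sig^{-1}\Psim)-m,
\end{equation}
and therefore
\begin{equation}\label{eq:cost}
I_A+\lambda D_A=\tfrac\lambda2\ell(\Psim)-(\lambda-1)\bar h(Y_A^k)-\bar h(Y_A^k|X^k).
\end{equation}

\section{Information-Theoretic Attacks with Limited Keys}\label{sec:attack}

\subsection{Entropy Generated by a Key Network}

For $\lambda\geq1$, the attacker wants both entropies in \eqref{eq:cost} to be large. We first determine how large the keys allow them to be.

A \emph{profile} $\Km$ is a family of positive semidefinite $m\times m$ matrices $\Km_\Uc$, one for each nonempty $\Uc\subseteq\Kc$, such that the rows and columns of $\Km_\Uc$ outside $\bigcap_{j\in\Uc}S_j$ are zero. Set
\begin{equation}
\Km[\Tc]=\sum_{\Uc:\,\Uc\cap\Tc\neq\emptyset}\Km_\Uc,\qquad \bar\Km=\Km[\Kc].
\end{equation}
A set $\Tc\subseteq\Kc$ is \emph{admissible} if it contains every key of infinite rate. For $\Nm\succeq\zerov$, define
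\begin{equation}\label{eq:phi}
\Phi(\Nm,\Km)=\min_{\Tc\text{ admissible}}\Big\{R(\Tc^c)+\tfrac12\log\big|\Nm+\Km[\Tc]\big|\Big\}.
\end{equation}
Profiles form a convex cone, and $\Phi$ is concave in $\Km$. In the next two propositions, $N^k$ has independent $\Nc(\zerov,\Nm)$ columns and is independent of everything else.

\begin{proposition}\label{pr:conv}
Let $F^k$ be a square-integrable array whose $i$-th row is a function of the keys held by meter $i$. Then there is a profile $\Km$ with $\bar\Km=\frac1k\sum_t\Cov(F_t)$ such that, for every $\Nm\succeq\zerov$,
\begin{equation}
\bar h(F^k+N^k)\leq\Phi(\Nm,\Km).
\end{equation}
\end{proposition}

\begin{proof}
The Hoeffding components of $F_t$ are
\begin{equation}
F_t^{\Uc}=\sum_{\Uc'\subseteq\Uc}(-1)^{|\Uc\setminus\Uc'|}\,\EE[F_t|W_{\Uc'}].
\end{equation}
They satisfy $\EE[F_t|W_\Tc]=\sum_{\Uc\subseteq\Tc}F_t^\Uc$. Since the keys are independent, distinct components are orthogonal. If meter $i$ does not hold some key $j\in\Uc$, then in coordinate $i$ the terms with and without $j$ cancel. Hence the matrices $\Km_\Uc=\frac1k\sum_t\EE[F_t^\Uc(F_t^\Uc)^{\Tt}]$ form a profile. Moreover, $F_t-\EE[F_t|W_{\Tc^c}]$ is the sum of the components with $\Uc\cap\Tc\neq\emptyset$, and so
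\begin{equation}\label{eq:condcov}
\frac1k\sum_t\EE\big[\Cov(F_t|W_{\Tc^c})\big]=\Km[\Tc].
\end{equation}
For admissible $\Tc$,
\begin{align}
h(F^k+N^k)&\leq H(W_{\Tc^c})+h(F^k+N^k|W_{\Tc^c})\nonumber\\
&\leq kR(\Tc^c)+\tfrac k2\log\big|2\pi e(\Nm+\Km[\Tc])\big|.
\end{align}
The last step uses subadditivity of entropy over $t$, the Gaussian maximum entropy bound, concavity of $\log|\cdot|$, and \eqref{eq:condcov}.
\end{proof}

One random construction attains this bound for different matrices $\Nm$ simultaneously. Given a profile, replace each infinite rate by a large finite number, and let $W_j$ be uniform on $\lfloor e^{kR_j}\rfloor$ values. For each nonempty $\Uc$ and each value $w_\Uc$, draw independently a codeword $c_\Uc(w_\Uc)\in\RR^{m\times k}$ with independent $\Nc(\zerov,\Km_\Uc)$ columns. Denote this codebook by $\Cc$, and set
\begin{equation}\label{eq:code}
A^k=a(W_\Kc),\qquad a(w)=\sum_{\Uc}c_\Uc(w_\Uc).
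\end{equation}
Row $i$ of $c_\Uc$ vanishes unless meter $i$ holds every key in $\Uc$. Thus, given $\Cc$, each meter can compute its own row of $A^k$.

\begin{proposition}\label{pr:ach}
Let $\Nm\succ\zerov$. If the number that replaces the infinite rates is large enough, then
\begin{equation}
\bar h(A^k+N^k|\Cc)\geq\Phi(\Nm,\Km)-O(k^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Since $\Nm\succ\zerov$, a large enough replacement leaves $\Phi(\Nm,\Km)$ unchanged, so we may assume that all rates are finite. Let $f_\Tc$ be the density of an array with independent $\Nc(\zerov,\Nm+\Km[\Tc])$ columns. It is the density of
\begin{equation}
U_\Tc=N^k+\sum_{\Uc:\,\Uc\cap\Tc\neq\emptyset}c_\Uc(W_\Uc).
\end{equation}
Given $\Cc$, the density $f_\Cc(u)$ of $U=A^k+N^k$ is the average of $f_\emptyset(u-a(w))$ over all key values $w$.

Let $\mathcal F$ be generated by $W_\Kc$, $N^k$, and the selected codewords $c_\Uc(W_\Uc)$. Suppose that $w$ differs from $W_\Kc$ exactly on $\Tc$. The codewords in $a(w)$ with $\Uc\cap\Tc=\emptyset$ are selected ones, and the others are independent of $\mathcal F$. Hence $\EE[f_\emptyset(U-a(w))|\mathcal F]=f_\Tc(U_\Tc)$. The fraction of such $w$ is at most $2^{|\Kc|}e^{-kR(\Tc^c)}$, and therefore
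\begin{equation}\label{eq:jensen}
\EE[f_\Cc(U)|\mathcal F]\leq4^{|\Kc|}\max_\Tc e^{-kR(\Tc^c)}f_\Tc(U_\Tc).
\end{equation}
The variable $\log f_\Tc(U_\Tc)$ has mean $-\frac k2\log|2\pi e(\Nm+\Km[\Tc])|$ and variance $mk/2$. Jensen's inequality and \eqref{eq:jensen} now give
\begin{align}
-h(U|\Cc)&=\EE[\log f_\Cc(U)]\nonumber\\
&\leq-k\Phi(\Nm,\Km)-\tfrac{mk}2\log(2\pi e)\nonumber\\
&\quad+|\Kc|\log4+2^{|\Kc|}\sqrt{mk/2},
\end{align}
which is the claim.
\end{proof}

\subsection{Optimal Attack Construction}

\begin{theorem}\label{th:exact}
For every key network and every $\lambda\geq1$,
\begin{multline}\label{eq:Jadd}
\Jadd(\lambda)=\min_{\Km}\Big\{\tfrac\lambda2\ell(\Sig+\bar\Km)\\
-(\lambda-1)\Phi(\Sig,\Km)-\Phi(\sigma^2\Id,\Km)\Big\}
\end{multline}
and
\begin{equation}\label{eq:Jsa}
\Jsa(\lambda)=\inf_{\Km,\Psim}\Big\{\tfrac\lambda2\ell(\Psim)-\tfrac{\lambda-1}2\log|\Psim|-\Phi(\zerov,\Km)\Big\},
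\end{equation}
where $\Km$ ranges over profiles and $\Psim$ over positive definite matrices with $\Psim\succeq\bar\Km$. Both programs are convex.
\end{theorem}

\begin{proof}
Convexity holds because $\ell$ is affine and $\Phi$ and $\log|\cdot|$ are concave. The objective in \eqref{eq:Jadd} is continuous and tends to infinity with $\tr(\bar\Km)$, so its minimum exists. For the lower bounds it suffices to consider attacks of finite cost.

For an additive attack, let $\Km$ be the profile of $A^k$ given by Proposition~\ref{pr:conv}. Then $\Psim\succeq\Sig+\bar\Km$ and $\bar h(Y_A^k)\leq\Phi(\Sig,\Km)$. Also, $\bar h(Y_A^k|X^k)=\bar h(A^k+Z^k)\leq\Phi(\sigma^2\Id,\Km)$. Substitution in \eqref{eq:cost} gives the lower bound in \eqref{eq:Jadd}.

Conversely, fix a profile. Each realization of $\Cc$ in \eqref{eq:code} defines an additive attack of finite cost. Average \eqref{eq:cost} over $\Cc$. The average of $\Psim$ is $\Sig+\bar\Km$. The averages of the two entropies are bounded by Proposition~\ref{pr:ach} with $\Nm=\Sig$ and $\Nm=\sigma^2\Id$. Hence some codebook has cost at most the objective in \eqref{eq:Jadd} plus $O(k^{-1/2})$.

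For a state-aware attack, merge the noise of each meter into its private key. Given $X^k=x$, Proposition~\ref{pr:conv} applies to $F^k=Y_A^k$ with $\Nm=\zerov$ and yields a profile that depends on $x$. Let $\Km$ be its average over $x$. The law of total covariance gives $\bar\Km\preceq\Psim$, and concavity gives $\bar h(Y_A^k|X^k)\leq\Phi(\zerov,\Km)$. Together with $-\infty<\bar h(Y_A^k)\leq\frac12\log|\Psim|$, this gives the lower bound in \eqref{eq:Jsa}.

Conversely, fix $\Km$, $\Psim$, and $\eta>0$. Since $X^k$ has no atoms, a measurable function of it can have any prescribed distribution on a Euclidean space. Let all meters compute from $X^k$ the same random codebook $\Cc$, together with an independent array $B^k$ with independent $\Nc(\zerov,\Psim-\bar\Km)$ columns. Each meter splits its private key into the index used in \eqref{eq:code} and a row of independent $\Nc(0,\eta)$ variables. These rows form $N^k$. The reported array $Y_A^k=B^k+A^k+N^k$ has independent $\Nc(\zerov,\Psim+\eta\Id)$ columns. By Proposition~\ref{pr:ach} and $\Phi(\eta\Id,\Km)\geq\Phi(\zerov,\Km)$,
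\begin{equation*}
\bar h(Y_A^k|X^k)=\bar h(A^k+N^k|\Cc)\geq\Phi(\zerov,\Km)-O(k^{-1/2}).
\end{equation*}
Letting $k\to\infty$ and then $\eta\to0$ in \eqref{eq:cost} completes the proof.
\end{proof}

With an infinite-rate key held by all meters, \eqref{eq:Jadd} becomes the minimization over $\bar\Km\succeq\zerov$ of
\begin{multline}
J_0(\bar\Km)=\tfrac\lambda2\ell(\Sig+\bar\Km)-\tfrac{\lambda-1}2\log|\Sig+\bar\Km|\\
-\tfrac12\log|\sigma^2\Id+\bar\Km|.
\end{multline}
This is the problem posed in \cite{sun20}, and $J_0$ is strictly convex. For $\bar\Km$ commuting with $\Gm$, the gradient vanishes exactly when $\lambda\bar\Km(\bar\Km+\sigma^2\Id)=\Gm\Sig$. The unique minimizer is thus
\begin{equation}\label{eq:star}
\Sig^\star=\tfrac12\Big(\big(\sigma^4\Id+\tfrac4\lambda\Gm\Sig\big)^{1/2}-\sigma^2\Id\Big),
\end{equation}
which has the same range as $\Gm$. For $\lambda=1$ it equals $\Gm$, in agreement with \cite{sun17}. For $\lambda>1$, neither the matrix $\Gm/\lambda$ stated in \cite[Theorem~1]{sun20} nor the matrix $\Gm/\sqrt\lambda$ quoted in \cite{ye22} satisfies the stationarity condition, so we use \eqref{eq:star} as the benchmark.

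Meter $i$ is \emph{critical} if the $i$-th coordinate vector lies in $\range(\Gm)$. A fully metered grid has no critical meter, because changing a single reading violates the power balance at its bus.

\begin{corollary}\label{cor:rate}
Let $\lambda\geq1$ and suppose that no meter is critical. A key network satisfies $\Jadd(\lambda)=J_0(\Sig^\star)$ only if
\begin{equation}
R\geq R^\star=\tfrac12\log\left|\Id+\sigma^{-2}\Sig^\star\right|.
\end{equation}
One key of rate $R^\star$ held by all meters is sufficient. For $\lambda=1$, $R^\star=I_0$.
\end{corollary}

\begin{proof}
Taking $\Tc=\Kc$ in \eqref{eq:phi} shows that the objective in \eqref{eq:Jadd} is at least $J_0(\bar\Km)$. A profile with value $J_0(\Sig^\star)$ therefore has $\bar\Km=\Sig^\star$ and $\Phi(\sigma^2\Id,\Km)=\frac12\log|\sigma^2\Id+\Sig^\star|$. Assume $R<\infty$, and let $\Tc$ be the set of keys with one holder. The matrix $\Km[\Tc]$ is diagonal and $\Km[\Tc]\preceq\Sig^\star$, so it is zero because no meter is critical. Hence $\Phi(\sigma^2\Id,\Km)\leq R+\frac12\log|\sigma^2\Id|$, which gives $R\geq R^\star$.

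For sufficiency, assign $\Sig^\star$ to the common key and set all other matrices of the profile to zero. Then $\Phi(\Nm,\Km)$ is the smaller of $R^\star+\frac12\log|\Nm|$ and $\frac12\log|\Nm+\Sig^\star|$. The latter is the minimum whenever $\Nm\succeq\sigma^2\Id$.
\end{proof}

The continuous random draw can therefore be replaced by a finite-rate key with no asymptotic loss. For $\lambda=1$, however, that key must carry as much entropy as the operator would have learned about the state.

\subsection{Optimal Cost at High Signal-to-Noise Ratio}

Let $\Vc_j$ be the space of vectors in $\range(\Gm)$ that are supported on $S_j$. These are the unobservable attacks of \cite{liu09} that the holders of key $j$ can carry out on their own. Define $d(\Tc)=\dim\sum_{j\in\Tc}\Vc_j$ and
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{\Tc\text{ admissible}}\Big\{R(\Tc^c)+d(\Tc)\log\tfrac1\sigma\Big\}.
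\end{equation}

\begin{theorem}\label{th:snr}
There is a constant $c$, depending only on $\Gm$ and the sets $S_j$, such that for all rates, all $\sigma\in(0,1]$, and all $\lambda\geq1$,
\begin{multline}
I_0-\Lambda-c\leq\Jsa(\lambda)\leq\Jadd(\lambda)\\
\leq I_0-\Lambda+c+\tfrac p2\log\lambda.
\end{multline}
\end{theorem}

\begin{proof}
For the upper bound, let $\Pm_j$ be the orthogonal projector onto $\Vc_j$. Take $\Km_{\{j\}}=\Pm_j/\lambda$, and set the other matrices to zero. Since $\Phi(\Sig,\Km)\geq\frac12\log|\Sig|$, \eqref{eq:Jadd} gives
\begin{multline}
\Jadd(\lambda)\leq I_0+\tfrac12\sum_j\tr(\Sig^{-1}\Pm_j)\\
-\min_{\Tc}\Big\{R(\Tc^c)+\tfrac12\log\Big|\Id+\tfrac1{\lambda\sigma^2}\sum_{j\in\Tc}\Pm_j\Big|\Big\}.
\end{multline}
Each trace is at most the trace of the pseudoinverse of $\Gm$. The matrix $\sum_{j\in\Tc}\Pm_j$ has exactly $d(\Tc)\leq p$ positive eigenvalues, and they do not depend on $\sigma$ or $\lambda$. This proves the upper bound.

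For the lower bound, $\Jsa(\lambda)\geq\Jsa(1)$ because $D_A\geq0$. Fix an admissible $\Tc$. Since $\Psim\succeq\Km[\Tc]$, the objective in \eqref{eq:Jsa} with $\lambda=1$ is at least
\begin{multline}\label{eq:low}
\tfrac12\log|\Sig|-R(\Tc^c)\\
+\tfrac12\big(\tr(\Sig^{-1}\Km[\Tc])-m-\log|\Km[\Tc]|\big).
\end{multline}
Let $\Pim$ and $\Pim_\Tc$ be the orthogonal projectors onto $\ker\Gm$ and onto the orthogonal complement of $\sum_{j\in\Tc}\Vc_j$. Consider vectors $v$ supported on $S_j$, where $j\in\Tc$. On this subspace $\Pim v=\zerov$ implies $\Pim_\Tc v=\zerov$. Hence $\|\Pim_\Tc v\|^2\leq c_1\|\Pim v\|^2$, with one constant $c_1$ for the finitely many pairs $(j,\Tc)$. We also have $\Sig^{-1}\succeq\sigma^{-2}\Pim$ and $\Sig^{-1}\succeq(1+\|\Gm\|)^{-1}\Id$. It follows that $v^{\Tt}\Sig^{-1}v\geq v^{\Tt}\Bm v$ for all such $v$, where
\begin{equation}
\Bm=c_2^{-1}(\Id+\sigma^{-2}\Pim_\Tc),\qquad c_2=1+\|\Gm\|+c_1.
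\end{equation}
The matrix $\Km[\Tc]$ is a sum of matrices $vv^{\Tt}$ of this kind, so $\tr(\Sig^{-1}\Km[\Tc])\geq\tr(\Bm\Km[\Tc])$. The inequality $x-1\geq\log x$, applied to the eigenvalues of $\Bm\Km[\Tc]$, shows that the last term in \eqref{eq:low} is at least
\begin{equation}
\tfrac12\log|\Bm|\geq(m-d(\Tc))\log\tfrac1\sigma-\tfrac m2\log c_2.
\end{equation}
Since $\frac12\log|\Sig|=I_0-m\log\frac1\sigma$, choosing the minimizer $\Tc$ of \eqref{eq:Lambda} completes the proof.
\end{proof}

Theorem~\ref{th:snr} shows that knowledge of the state does not replace secret coordination. It also shows that a key with $\Vc_j=\{\zerov\}$ is worth only a bounded number of nats, whatever its rate.

On a fully metered grid, the required extent of coordination can be read from the topology. For a set $\mathcal B$ of buses, call a line \emph{cut} if exactly one of its ends is in $\mathcal B$. Let $\phi(\mathcal B)$ be twice the number of cut lines plus the number of buses incident to a cut line. Given an integer $g\geq1$, call two buses equivalent if no set with $\phi(\mathcal B)\leq g$ separates them, and let $\nu(g)$ be the number of equivalence classes.

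\begin{corollary}\label{cor:graph}
Consider a fully metered grid with $\Sig_{X\!X}\succ\zerov$. Let the key network consist of one infinite-rate key for each nonempty set of at most $g$ meters. For fixed $\lambda\geq1$ and $\sigma\to0$, both $I_0-\Jadd(\lambda)$ and $I_0-\Jsa(\lambda)$ equal
\begin{equation}
(\nu(g)-1)\log\tfrac1\sigma+O(1).
\end{equation}
\end{corollary}

\begin{proof}
Regard $\Hm$ as an injective map on angle vectors $\theta\in\RR^{n+1}$ modulo constants. By Theorem~\ref{th:snr}, it suffices to show that the vectors with $\|\Hm\theta\|_0\leq g$ span a space of dimension $\nu(g)-1$. Note that $\phi(\mathcal B)=\|\Hm\mathbf 1_{\mathcal B}\|_0$.

The upper bound follows the level-set argument of \cite{hendrickx14}. Let $\theta_u>\theta_v$ and $\mathcal B=\{w:\theta_w\geq\theta_u\}$. Both meters of each cut line have nonzero readings. Let $w$ be a bus incident to a cut line. The flows leaving $w$ on cut lines all have the same sign. Thus either the injection at $w$ is nonzero, or some flow meter at $w$ on an uncut line has a nonzero reading. Hence $\phi(\mathcal B)\leq\|\Hm\theta\|_0$. Every $\theta$ with $\|\Hm\theta\|_0\leq g$ is therefore constant on each class.

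For the lower bound, $\phi$ is the cut function of the hypergraph whose hyperedges are the lines, each taken twice, and the closed neighborhoods of the buses (cf.\ \cite{yamaguchi15}). It is thus symmetric and submodular. Every such function has a Gomory-Hu tree \cite{goemans95}. This is a tree on the buses in which deleting any edge $uv$ leaves a component that minimizes $\phi$ among the sets separating $u$ from $v$. Tree edges for which this minimum exceeds $g$ join equivalent buses, so at least $\nu(g)-1$ tree edges have minimum at most $g$. The indicator vectors of the corresponding components are linearly independent modulo constants, because each changes value across a different single tree edge.
\end{proof}

\section{Probability of Detection of Attacks with Limited Keys}\label{sec:pd}

A small KL divergence forces a small probability of detection for $\tau>1$, but an attack can have a large divergence and still be detected rarely. For that reason, this section bounds $\PD$ directly. The bound runs in the opposite direction to \cite[Theorem~2]{sun20}, and it applies to every state-aware attack.

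\subsection{Common Information of the Measurements}

Define
\begin{equation}\label{eq:C}
C=\min\Big\{\tfrac12\log\tfrac{|\Sig|}{|\Vm|}:\ \Vm\text{ diagonal},\ \zerov\prec\Vm\preceq\Sig\Big\}.
\end{equation}
This is Wyner's common information of the $m$ readings \cite[Theorem~25]{lccv17}, and the program is also studied in factor analysis \cite{hasan19}. The choice $\Vm=\sigma^2\Id$ shows that $C\leq I_0$. Recall that a \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.

\begin{lemma}\label{le:cert}
A feasible $\Vm$ is optimal in \eqref{eq:C} if and only if there is a correlation matrix $\Mm$ with
\begin{equation}\label{eq:cert}
\Mm\Vm^{-1/2}(\Sig-\Vm)=\zerov.
\end{equation}
In particular, $C=I_0$ if and only if $\Mm\Gm=\zerov$ for some correlation matrix $\Mm$. Every fully metered grid admits such an $\Mm$, whose nonzero eigenvalues are $\deg(v)+1$ for the buses $v$.
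\end{lemma}

\begin{proof}
Maximizing $\log|\Vm|$ subject to $\Vm\preceq\Sig$ is a strictly feasible convex program. Its Karush-Kuhn-Tucker conditions ask for $\Mm'\succeq\zerov$ with $(\Mm')_{i,i}=1/(\Vm)_{i,i}$ and $\Mm'(\Sig-\Vm)=\zerov$. Setting $\Mm=\Vm^{1/2}\Mm'\Vm^{1/2}$ gives \eqref{eq:cert}, and $\Vm=\sigma^2\Id$ gives the second claim.

On a fully metered grid, let $u_v\in\RR^m$ equal $1$ on the injection meter of bus $v$, $-1$ on the flow meters at $v$, and $0$ elsewhere. The power balance at $v$ reads $u_v^{\Tt}\Hm=\zerov$. The supports of the vectors $u_v$ partition the meters, so $\Mm=\sum_vu_vu_v^{\Tt}$ has the stated properties.
\end{proof}

Subspaces annihilated by a correlation matrix are called realizable in \cite{saunderson12}. By \cite[Theorem~4.2]{saunderson12}, a subspace is realizable if all diagonal entries of its orthogonal projector are below $1/2$. Thus $C=I_0$ also holds for any meter configuration in which $\range(\Gm)$ has this property.

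For the rest of the section, fix a pair $(\Vm,\Mm)$ as in Lemma~\ref{le:cert}. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\Mm$, which sum to $m$, and put
\begin{equation}
\mu=\max_i\mu_i\geq1,\qquad \gamma^2=\sum_i\mu_i^2.
\end{equation}

The next lemma says that independent meters cannot be very random while keeping the quadratic form of $\Mm$ small. Its proof uses the following case of Lieb's theorem \cite[Theorem~6.2]{lieb90}. For $r>1$ and a positive semidefinite quadratic form $\mathcal Q$ on $(\RR^k)^m$, the supremum of $\int e^{-\mathcal Q(x)}\prod_if_i(x_i)\,\mathrm dx$ over nonnegative $f_i$ with $\|f_i\|_r\leq1$ equals the supremum over centered Gaussian functions $f_i$ with $\|f_i\|_r=1$.

\begin{lemma}\label{le:BL}
Let $q$ be a function on $\RR^{m\times k}$ that is a product of nonnegative functions $q_i$ of the rows, each with $\int q_i\leq1$. For an array $y$ with columns $y_t$ and $q(y)>0$, define
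\begin{equation}\label{eq:xi}
\xi(y)=-\log q(y)-\tfrac12\sum_ty_t^{\Tt}\Mm y_t-\tfrac{mk}2\log(2\pi).
\end{equation}
Then, for $0<s\leq1/(2\mu)$,
\begin{equation}
\int_{q>0} q(y)e^{s\xi(y)}\,\mathrm dy\leq e^{ks^2\gamma^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Stack the rows of $y$ into a vector, and let $\Bm=s\Mm\otimes\Id_k$. The integral is
\begin{equation}\label{eq:BLint}
(2\pi)^{-smk/2}\int e^{-\frac12y^{\Tt}\Bm y}\prod_iq_i^{1-s}\,\mathrm dy.
\end{equation}
By Lieb's theorem with $r=1/(1-s)$, it suffices to bound \eqref{eq:BLint} when $q$ is the density of $\Nc(\zerov,\Gam)$, where $\Gam\succ\zerov$ is block diagonal with $k\times k$ blocks. In that case \eqref{eq:BLint} equals
\begin{equation}\label{eq:gauss}
|\Gam|^{s/2}\,\big|(1-s)\Id+\Bm^{1/2}\Gam\Bm^{1/2}\big|^{-1/2}.
\end{equation}
Write $(1-s)\Id=(\Id-\Bm)^{1/2}\mathbf E(\Id-\Bm)^{1/2}$ with $\mathbf E=(1-s)(\Id-\Bm)^{-1}$. The weights $\Id-\Bm$ and $\Bm$ sum to $\Id$, so Jensen's trace inequality \cite{hansen03} for the logarithm gives
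\begin{multline}
\log\big|(1-s)\Id+\Bm^{1/2}\Gam\Bm^{1/2}\big|\\
\geq\tr\big((\Id-\Bm)\log\mathbf E\big)+\tr(\Bm\log\Gam).
\end{multline}
The diagonal blocks of $\Bm$ equal $s\Id_k$, and hence $\tr(\Bm\log\Gam)=s\log|\Gam|$. The logarithm of \eqref{eq:gauss} is therefore at most
\begin{equation*}
\frac k2\Big(\sum_i(1-s\mu_i)\log(1-s\mu_i)-m(1-s)\log(1-s)\Big).
\end{equation*}
The bounds $-x\leq(1-x)\log(1-x)\leq-x+x^2$ on $[0,1)$ show that this is at most $ks^2\gamma^2/2$.
\end{proof}

\subsection{Lower Bound on the Probability of Detection}

\begin{theorem}\label{th:pd}
Let $\varepsilon(x)=2\gamma\sqrt x+(2\mu+1)x$. For every key network with total shared rate $R$, every block length $k\geq1$, and every threshold $\tau\geq1$, every state-aware attack satisfies
\begin{equation}\label{eq:main}
I_A+R\geq(1-\PD)\,C-\varepsilon\Big(\frac{1+\log\tau}k\Big).
\end{equation}
It also satisfies
\begin{equation}\label{eq:mainKL}
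I_A+R\geq C-\varepsilon(D_A).
\end{equation}
\end{theorem}

\begin{proof}
Assume $I_A+R<\infty$. Rescaling the reports of each meter changes none of the quantities involved, so we may take $\Vm=\Id$. Then $C=\frac12\log|\Sig|$ and $\Mm\Sig=\Mm$. Let $\Omega$ consist of $X^k$ and the shared keys, so that
\begin{equation}\label{eq:Omega}
I(\Omega;Y_A^k)\leq k(I_A+R)<\infty.
\end{equation}
Given $\Omega=\omega$, the rows of $Y_A^k$ are independent. Let $Q_\omega$ be their joint distribution. The absolutely continuous part of $Q_\omega$ is the product of the absolutely continuous parts of its marginals. Its density $q_\omega$ therefore satisfies the hypothesis of Lemma~\ref{le:BL}. Let $\xi_\omega$ be the corresponding function \eqref{eq:xi}.

By \eqref{eq:Omega}, $Q_\omega\ll Q$ for almost every $\omega$. On $\{L<\infty\}$, the measure $Q$ has a Lebesgue density, and so $Q_\omega$ has density $q_\omega$ there. Writing out the Gaussian density of $P$ shows that, almost surely on $\{L<\infty\}$, the information density $\imath=\log(\mathrm dQ_\Omega/\mathrm dQ)$ is
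\begin{equation}\label{eq:dens}
\imath=kC-\xi_\Omega-\zeta-\log L,
\end{equation}
where $\zeta(y)=\frac12\sum_ty_t^{\Tt}(\Mm-\Sig^{-1})y_t$.

Since $\Sig$ is the identity on $\range(\Mm)$, we have $\Sig^{1/2}(\Mm-\Sig^{-1})\Sig^{1/2}=\Mm-\Id$. For $0<s\leq1/(2\mu)$, it follows that
\begin{equation}\label{eq:zeta}
\log\EE_P\big[e^{s\zeta}\big]=-\frac k2\sum_i\log\big(1-s(\mu_i-1)\big)\leq\frac{ks^2\gamma^2}2.
\end{equation}
Here we used $-\log(1-x)\leq x+x^2$ for $|x|\leq\frac12$, together with $\sum_i(\mu_i-1)=0$ and $\sum_i(\mu_i-1)^2\leq\gamma^2$.

Let $\mathcal E=\{L<\tau\}$ and $\beta=Q(\mathcal E)=1-\PD$. We may assume $\beta>0$. Lemma~\ref{le:BL} gives $\EE[e^{s\xi_\Omega}\mathbf 1_{\mathcal E}]\leq e^{ks^2\gamma^2/2}$. Since $\mathrm dQ\leq\tau\,\mathrm dP$ on $\mathcal E$, \eqref{eq:zeta} gives $\EE[e^{s\zeta}\mathbf 1_{\mathcal E}]\leq\tau e^{ks^2\gamma^2/2}$. By Jensen's inequality,
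\begin{align}
\EE[\xi_\Omega|\mathcal E]&\leq\frac{ks\gamma^2}2+\frac1s\log\frac1\beta,\\
\EE[\zeta|\mathcal E]&\leq\frac{ks\gamma^2}2+\frac1s\log\frac\tau\beta.
\end{align}
The conditional expectation $\EE[\imath|Y_A^k]$ is a KL divergence, so it is nonnegative. The event $\mathcal E$ is determined by $Y_A^k$, and thus $I(\Omega;Y_A^k)\geq\EE[\imath\mathbf 1_{\mathcal E}]$. Combining this with \eqref{eq:Omega}, \eqref{eq:dens}, and $2\beta\log(1/\beta)\leq1$ yields
\begin{equation}\label{eq:sopt}
I_A+R\geq\beta C-x-s\gamma^2-\frac xs,
\end{equation}
where $x=(1+\log\tau)/k$. The choice $1/s=2\mu+\gamma/\sqrt x$ gives \eqref{eq:main}.

For \eqref{eq:mainKL}, assume $D_A<\infty$, so that \eqref{eq:dens} holds almost surely. Then $\EE[\log L]=kD_A$, and Lemma~\ref{le:BL} gives $\EE[\xi_\Omega]\leq ks\gamma^2/2$. The Donsker-Varadhan inequality and \eqref{eq:zeta} give $\EE[\zeta]\leq kD_A/s+ks\gamma^2/2$. Thus \eqref{eq:sopt} holds with $\beta=1$ and $x=D_A$. Choose $s$ as before, or let $s\to0$ if $D_A=0$.
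\end{proof}

\begin{corollary}\label{cor:pd}
On a fully metered grid, for $\tau\geq1$, every state-aware attack satisfies
\begin{equation}\label{eq:law}
I_0-I_A\leq R+\PD\,I_0+\varepsilon\Big(\frac{1+\log\tau}k\Big),
\end{equation}
where $\varepsilon$ is evaluated with $\gamma^2=\sum_v(\deg(v)+1)^2$ and $\mu=\max_v\deg(v)+1$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:pd} with the last claim of Lemma~\ref{le:cert}.
\end{proof}

The remainder in \eqref{eq:law} does not depend on $\sigma$, on $\Sig_{X\!X}$, or on the susceptances. For bounded degrees and fixed $\tau$, it is $O(\sqrt{n/k})$, and the bound is valid for a single snapshot. For comparison, the attack with covariance $\Gm/\lambda$ has $I_A\leq\frac p2\log(1+\lambda)$. By \cite[Theorem~2]{sun20}, for $\tau>1$ and $\delta\in(0,1)$ it achieves $\PD\leq\delta$ with a value of $\lambda$ that does not depend on $\sigma$. Corollary~\ref{cor:pd} shows that any attack with this performance needs a shared key rate of at least $(1-\delta)I_0-O(1)$ as $\sigma\to0$.

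\subsection{An Attack that Meets the Bound}

The construction below combines Wyner's synthesis scheme \cite{wyner75} with a device from variable-length coding with errors \cite{kostina15}, in which the permitted failure probability is spent on a trivial output.

\begin{theorem}\label{th:tight}
Let $\tau>1$, $0<\delta<1$, and $0<R<\infty$, and let the only shared key have rate $R$ and be held by all meters. Let $I_k^\star$ be the infimum of $I_A$ over state-aware attacks with block length $k$ and $\PD\leq\delta$. Then
\begin{equation}
\lim_{k\to\infty}I_k^\star=\max\{(1-\delta)C-R,\,0\}.
\end{equation}
If $C=I_0$, the limit is approached without access to the state, by meters that either forward or overwrite each reading.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:main}. For the upper bound, fix $\rho\in(0,\delta)$, $\alpha\in(0,1)$, and $C'>C$ with $(1-\rho)\alpha C'<R$. Put $l=\lfloor\alpha k\rfloor$.

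The channel that adds $\Nc(\zerov,\Vm)$ noise to an $\Nc(\zerov,\Sig-\Vm)$ input has mutual information $C<C'$. The soft covering lemma \cite{wyner75,cuff13} therefore provides a list of at most $e^{lC'}$ arrays in $\RR^{m\times l}$ with the following property. A uniformly chosen array, plus noise with independent $\Nc(\zerov,\Vm)$ columns, is within total variation distance $\eta_k\to0$ of $l$ independent $\Nc(\zerov,\Sig)$ vectors. As $\Vm$ is diagonal, the meters can generate this noise from their private keys.

Let the shared key $W$ equal a special symbol with probability $\rho$, and otherwise be a uniform index into the list. Then $H(W)\leq\log2+(1-\rho)lC'\leq kR$ for large $k$. On the special symbol, all meters report zero. Otherwise, in the first $l$ snapshots they report the selected array plus private noise. In each remaining snapshot they report $\psi(X_t)$ plus private $\Nc(\zerov,\Vm)$ noise, where $\psi$ is a measurable map with $\psi(X_t)\sim\Nc(\zerov,\Sig-\Vm)$. If $C=I_0$, we take $\Vm=\sigma^2\Id$, and the meters simply forward $Y_t$ in those snapshots.

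The resulting $Q$ is a mixture of a point mass, with weight $\rho$, and a distribution $Q'\ll P$ within total variation distance $\eta_k$ of $P$. The set $\mathcal A=\{\mathrm dQ'/\mathrm dP\geq\tau\}$ satisfies
\begin{equation}
(1-1/\tau)\,Q'(\mathcal A)\leq Q'(\mathcal A)-P(\mathcal A)\leq\eta_k.
\end{equation}
Hence $\PD\leq\rho+Q'(\mathcal A)\leq\delta$ for large $k$. Since $W$ is independent of $X^k$,
\begin{equation}
I(X^k;Y_A^k)\leq I(X^k;Y_A^k|W)=(1-\rho)(k-l)C.
\end{equation}
Thus $\limsup_kI_k^\star\leq(1-\rho)(1-\alpha)C$. The infimum of this bound over the allowed $\rho$, $\alpha$, and $C'$ is $\max\{(1-\delta)C-R,0\}$.
\end{proof}

Theorem~\ref{th:tight} also shows that a condition on the meters is needed in Corollary~\ref{cor:pd}. If $\range(\Gm)$ is not realizable, then $C<I_0$. A state-aware attacker can then remove $I_0-C$ nats per snapshot with arbitrarily small key rate and probability of detection.

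\section{Numerical Evaluation}\label{sec:num}

The quantities in Corollaries~\ref{cor:graph} and~\ref{cor:pd} depend only on the topology and can be evaluated without simulation. The fully metered IEEE 14-Bus system has $20$ lines, $m=54$ meters, and $n=13$ state variables. For $\Sig_{X\!X}\succ\zerov$, we have $I_0=13\log\frac1\sigma+O(1)$.

Table~\ref{tab:nu} lists how many of these $13$ degrees of freedom can be removed when no key has more than $g$ holders. The only one-line cut isolates bus $8$, with $\phi=4$. Two-line cuts with $\phi=7$ isolate the pair $\{7,8\}$ and each of the buses $1$, $3$, $10$, $11$, $12$, and $14$. Among the remaining six buses, three-line cuts split off $\{13\}$, $\{6,13\}$, and $\{6,9,13\}$, with least values $\phi=10$, $11$, and $11$. Separating any two of the buses $2$, $4$, and $5$ requires $\phi=13$. Thus keys held by three meters are worth a bounded number of nats. Keys held by $13$ of the $54$ meters are, up to a bounded term, as good as full coordination.

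\begin{table}[t]
\centering
\caption{Degrees of freedom removed on the IEEE 14-Bus system when every set of at most $g$ meters shares an unlimited key}
\label{tab:nu}
\begin{tabular}{c|cccccc}
$g$ & $1$--$3$ & $4$--$6$ & $7$--$9$ & $10$ & $11$--$12$ & $\geq13$\\ \hline
$\nu(g)-1$ & $0$ & $1$ & $8$ & $9$ & $11$ & $13$
\end{tabular}
\end{table}

For the same system, $\gamma^2=226$ and $\mu=6$. With $\tau=2$, the remainder in \eqref{eq:law} is about $61$ nats for $k=1$, $4.1$ nats for $k=100$, and $0.39$ nats for $k=10^4$. On a grid this small, the single-snapshot bound is therefore informative only at a very high signal-to-noise ratio. For $k=100$, an attack with no shared key removes at most $\PD I_0+4.2$ nats per snapshot, at any noise level.

\section{Conclusions}\label{sec:conc}

We have treated the randomness shared by compromised meters as a limited resource in the construction of stealth attacks. For $\lambda\geq1$, the optimal cost of any key network has been expressed as a convex program, and its small-noise behavior has been reduced to a minimum-cut formula. On fully metered grids, the power balance at each bus limits the information that an attack can destroy to the shared key rate plus a fraction $\PD$ of the nominal information, up to an explicit remainder. For long blocks and a key held by all meters, this limit is attained.

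The exact cost for $\lambda<1$ and at a fixed block length is not determined here, and the size of the convex program can grow exponentially with the number of keys. All results concern mutual information and true key entropy. They do not address operators with limited computational power, against whom a short key may be stretched pseudorandomly.

\end{document}
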